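# Tight Bounds on the Predictive Coding Cost of Federated Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive coding for federated learning presumes that a model update can be guessed from earlier ones. We determine how far this is true for federated averaging (FedAvg) with full gradients and arbitrarily heterogeneous convex $L$-smooth losses. Suppose that the learning rate $\eta\le 1/L$ and the number $\tau$ of local iterations satisfy $\eta L\tau\le\gamma$, where $\gamma\ge1$. We ask for all updates of $K\ge\gamma/\varepsilon^2$ rounds, each within $\varepsilon$ times the norm of the first global update. In high dimension, the worst-case total number of bits per coordinate is of order
$$\frac{\gamma+\sqrt{\gamma\log(1+\varepsilon^2K)}}{\varepsilon^2}\ \text{ for the global updates},\qquad \frac{\gamma}{\varepsilon^2}+\frac{\sqrt K}{\varepsilon}\ \text{ per worker for the local updates},$$
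where local updates are measured from their initial values. A causal coder that remembers one vector attains both orders. The lower bounds hold for all codes, including those that see the whole run in advance.

## I. Introduction

In federated learning, workers train a common model by repeatedly exchanging high-dimensional updates with a server [1]. Successive updates are often similar, so coding each one separately wastes bits.

Yue, Jin, Wong, and Dai [2] exploit this similarity by coding prediction residues. Their predictors use either a worker's own past updates or, to save memory, the past global updates. Their analysis takes the accuracy of prediction as an assumption, and they remark that it should worsen as the learning rate or the number of local iterations grows.

This raises a question about the source being coded: *how much information does the sequence of FedAvg updates contain?* The answer limits every possible predictor. A fixed-rate coder spends order $K$ bits per coordinate on $K$ rounds. Known fixed-point estimates reduce this to order $\sqrt K$, as explained in Section II. Our contributions are the following.

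1. We find the coding cost of the global updates up to absolute constants, jointly in $K$, $\varepsilon$ and $\gamma$. It grows only as $\sqrt{\log K}$, with no bound on heterogeneity.
2. We find the cost of the local updates, which grows as $\sqrt K$. The average of the updates can therefore be far more predictable than its terms.
3. We show that predicting by the last reconstruction is optimal up to a constant factor for both sources.

Section II discusses earlier work. Sections III and IV give the model and the coder. Section V states the results and their scope, and Section VI concludes. The proofs are in the appendices.

## II. Related Work

### A. Temporal Redundancy in Federated Learning

Gradient differences are quantized in [3], [4]. Uploads that have changed little are skipped in [5], [6], and earlier updates are reused in [7]. Our coder combines these known ideas with the quantizer and sign mapping of [2]. Edin et al. [8] survey the area, measure temporal correlation experimentally, and bound the similarity of consecutive gradients for quadratic losses. Zhang et al. [9] derive a per-round rate–distortion function under a Gaussian model of the gradients. We use no statistical model and count the bits of an entire run. We know of no earlier matching bounds for this quantity.

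### B. Trajectories of Convex Optimization Methods

Malinovsky et al. [10] treat a round of FedAvg as an averaged nonexpansive map. This property makes the squared changes between consecutive updates summable, and Cauchy–Schwarz then bounds their total variation by $O(\sqrt K)$. Path lengths of gradient descent iterates are studied in [11]. Arguments for gradient descent do not transfer directly, since the FedAvg update need not be a gradient field [12].

Our upper bound applies cyclic monotonicity [13] to each local step separately. A linear antecedent is the Ritt property of products of orthogonal projections [14]. Our lower bounds use smooth convex interpolation [15], [16], the device of dragging a vector by slowly rotating projections [17], and spirals, which appear as gradient curves of convex functions in [18].

## III. System Model

Norms are Euclidean and logarithms are natural unless marked. The letters $c,C$ denote positive absolute constants that may change between lines, and $\asymp$ means equality up to such constants.

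### A. Federated Learning Model

A *run* consists of losses $f_1,\dots,f_M$ on $\mathbb R^d$, parameters $\eta,\tau$, and an initial weight $w^0$. In round $k\ge0$, worker $m$ sets $w_m^{k,0}=w^k$ and computes
$$w_m^{k,t+1}=w_m^{k,t}-\eta\nabla f_m(w_m^{k,t}),\qquad 0\le t<\tau .$$
The local update, the global update and the next weight are
$$\Delta_m^k=w^k-w_m^{k,\tau},\qquad \Delta^k=\frac1M\sum_m\Delta_m^k,\qquad w^{k+1}=w^k-\Delta^k .$$

### B. Compression Model

Fix $K$, $\varepsilon$ and a class of runs. A decoder maps a binary string to vectors $y^0,\dots,y^{K-1}\in\mathbb R^d$. It does not know the losses. The string *describes* $(z^k)_{k<K}$ if $\|y^k-z^k\|\le\varepsilon$ for every $k<K$.

- A *global code* assigns to each run a string describing $(\Delta^k)_{k<K}$. Let $B_{\rm g}$ be the least worst-case length, divided by $d$.
- A *local code* assigns to each run $M$ strings, the $m$th describing $(\Delta_m^k-\Delta_m^0)_{k<K}$. Let $B_{\rm l}$ be the least worst-case average length, divided by $d$.

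We subtract $\Delta_m^0$ because heterogeneity can make it arbitrarily large. The encoder may use the entire run.

## IV. Predictive Coding Scheme

**Algorithm 1.** The input is $(z^k)_{k<K}$. Set $y^{-1}=0$ and $b=\varepsilon/(2\sqrt d)$. In round $k$:

1. *Prediction.* Form the residue $e^k=z^k-y^{k-1}$. If $\|e^k\|\le\varepsilon$, set $y^k=y^{k-1}$ and end the round.
2. *Quantization.* Round each coordinate of $e^k/b$ to a nearest integer, obtaining $h\in\mathbb Z^d$. Set $y^k=y^{k-1}+bh$.
3. *Lossless coding.* Write $k$ in $\lceil\log_2K\rceil$ bits. Write each $h_i$ in unary according to its position in the list $0,1,-1,2,-2,\dots$.

The quantization error is at most $\varepsilon/4$, so the output describes the input. Its length is controlled by any short path near the input. For a sequence $P$, put $P^{-1}=0$ and $V(P)=\sum_{k<K}\|P^k-P^{k-1}\|$.

**Lemma 1.** *If $d\ge\log_2K$ and $\|z^k-P^k\|\le\varepsilon/4$ for all $k<K$, then Algorithm 1 writes at most $28\,d\,V(P)/\varepsilon$ bits.*

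*Proof.* See Appendix A. ∎

## V. Analysis of Algorithm

### A. Assumptions

Fix $\gamma\ge1$. We consider all runs, with any $M$, $L$, $\eta$ and $\tau$, that satisfy the following.

**Assumption 1.** Each $f_m$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** $\beta:=\eta L\le1$ and $\beta\tau\le\gamma$.

**Assumption 3.** $\|\Delta^0\|\le1$.

The last assumption only fixes the scale. We do not require bounded gradient dissimilarity or the existence of a minimizer.

### B. Rate Analysis

Write $a_k=\|\Delta^k\|^2$ and $E_m^k=\Delta_m^k-\Delta^k$. The next lemma shows that the update can change only when its norm decreases.

**Lemma 2.** *The sequence $a_k$ is nonincreasing, and*
$$\|\Delta^{k+1}-\Delta^k\|^2\le\gamma(a_k-a_{k+1}),\qquad \frac1M\sum_m\|E_m^{k+1}-E_m^k\|^2\le a_k-a_{k+1}.\tag{1}$$
*For integers $h\ge1$ and $0\le i\le i'\le\min\{i+h,s\}$,*
$$\|\Delta^i-\Delta^{i'}\|^2\le36(a_i-a_s)+180\gamma\,(a_s-a_{s+3h}).\tag{2}$$

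*Proof.* See Appendix B. ∎

Chaining (1) over $h$ rounds would lose a factor $h$, which (2) avoids. Moreover, $\gamma$ multiplies only the decrease over a later window that we may choose. These two features give the following approximation.

**Lemma 3.** *For $0<\varepsilon\le1$, there is a sequence $P$ with $P^0=\Delta^0$, with $\|P^k-\Delta^k\|\le\varepsilon/4$ for $k<K$, and with*
$$V(P)\le \frac C\varepsilon\Big(\gamma+\sqrt{\gamma\log(1+\varepsilon^2K)}\Big).$$

*Proof.* See Appendix C. ∎

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $\gamma\ge1$ and $K\ge\gamma/\varepsilon^2$. Under Assumptions 1–3, for all $d\ge d_0(K,\varepsilon,\gamma)$,*
$$B_{\rm g}\asymp\frac{\gamma+\sqrt{\gamma\log(1+\varepsilon^2K)}}{\varepsilon^2},\qquad B_{\rm l}\asymp\frac{\gamma}{\varepsilon^2}+\frac{\sqrt K}{\varepsilon}.$$
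*Algorithm 1 attains the upper bounds whenever $d\ge\log_2K$. Two workers suffice for the lower bounds. For $\gamma=1$, the lower bounds also hold within the subclass $\tau=1$, $\eta=1/L$.*

*Proof.* See Appendix D. ∎

**Remark 1.** The theorem quantifies, for convex losses, the warning in [2, Remark 3] about large $\eta$ or $\tau$. The global cost grows as $\sqrt\gamma$ until $\gamma$ reaches order $\log(1+\varepsilon^2K)$, and linearly afterwards. The local cost is unaffected until $\gamma$ reaches order $\varepsilon\sqrt K$. The learning rate condition of [2, Theorem 1] implies $\eta L\tau\le1$, so it falls under $\gamma=1$.

**Remark 2.** Taking $s=i'=i+h$ in (2) and summing gives
$$\sum_{i\ge0}\|\Delta^{i+h}-\Delta^i\|^2\le720\gamma h.$$
The third prediction mode of [2] averages the last $R$ updates. Applied to the exact global updates, it therefore has total squared error $O(\gamma R)$ over an infinite run.

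**Remark 3.** The theorem concerns coding an exact trajectory, as when a training history is stored or sent to an observer. Feeding reconstructions back into training changes the trajectory, and we claim no bound for that setting, for stochastic gradients, or for nonconvex losses. The dependence on $\gamma$ is a worst case over $\eta$, $\tau$ and heterogeneity. We do not claim that it is attained for each fixed pair $(\eta,\tau)$.

## VI. Conclusion

We have determined, up to constants, how many bits are needed to describe the updates of convex FedAvg in high dimension. The cost grows as $\sqrt{\log K}$ for the aggregate and as $\sqrt K$ for individual workers, and local computation enters through $\eta L\tau$. In the worst case, additional prediction modes can improve on the last reconstruction by at most a constant factor.

## Appendix A: Proof of Lemma 1

A round that writes anything has $\|e^k\|>\varepsilon$. Its output has length at most
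$$d+\sum_i(2|h_i|+1)\le3d+2\|e^k\|_1/b\le3d+4d\|e^k\|/\varepsilon\le7d\|e^k\|/\varepsilon .$$
Let $j$ be the previous such round, or $j=-1$ if there is none. Then $y^{k-1}=y^j$ and $\|y^j-P^j\|\le\varepsilon/2$. Hence
$$\|P^k-P^j\|\ge\|e^k\|-3\varepsilon/4\ge\|e^k\|/4.$$
The left sides sum to at most $V(P)$. ∎

## Appendix B: Proof of Lemma 2

Let $G^k$ be the array with entries $G^k_{m,t}=\eta\nabla f_m(w_m^{k,t})$. Give arrays the norm $|G|^2=\frac1M\sum_{m,t}\|G_{m,t}\|^2$ and the associated inner product.

*One round.* Put $g=\eta\nabla f_m(x)-\eta\nabla f_m(x')$. Cocoercivity gives $\langle g,x-x'\rangle\ge\|g\|^2/\beta$. Since $\beta\le1$,
$$\|x-x'-g\|^2\le\|x-x'\|^2-\|g\|^2/\beta .$$
In particular, the map $w^k\mapsto w^{k+1}$ is nonexpansive. Apply the inequality along the local iterations started at $w^k$ and $w^{k+1}$, and average over $m$. The final differences are $\Delta^{k+1}+E_m^{k+1}-E_m^k$, and the $E_m^k$ average to zero. Thus
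$$a_{k+1}+\frac1M\sum_m\|E_m^{k+1}-E_m^k\|^2+\frac1\beta|G^{k+1}-G^k|^2\le a_k.\tag{3}$$
Together with $\|\Delta^{k+1}-\Delta^k\|^2\le\tau|G^{k+1}-G^k|^2$, this proves (1).

*A window of $H$ rounds.* In this paragraph, sums over $k$ run from $s$ to $s+H-1$. Fix $m,t$. Convexity gives
$$\sum_k\langle G^{k+1}_{m,t},w_m^{k,t}-w_m^{k+1,t}\rangle\le\eta f_m(w_m^{s,t})-\eta f_m(w_m^{s+H,t})\le\sum_k\langle G^s_{m,t},w_m^{k,t}-w_m^{k+1,t}\rangle .$$
Define $(NG)_{m,t}=\sum_{l<t}G_{m,l}$, so that $|NG|\le\tau|G|$. We have
$$w_m^{k,t}-w_m^{k+1,t}=\Delta^k-\big(N(G^k-G^{k+1})\big)_{m,t}.$$
Sum over $t$, average over $m$, and use Cauchy–Schwarz and (3):
$$\begin{aligned}\sum_k\langle\Delta^s-\Delta^{k+1},\Delta^k\rangle&\ge\sum_k\langle G^s-G^{k+1},N(G^k-G^{k+1})\rangle\\&\ge-\tau\Big(\sum_k|G^k-G^{k+1}|\Big)^2\ge-\gamma H(a_s-a_{s+H}).\end{aligned}$$
Combine this with (1) and the identity
$$\|\Delta^s-\Delta^k\|^2=a_s-a_{k+1}+\|\Delta^{k+1}-\Delta^k\|^2-2\langle\Delta^s-\Delta^{k+1},\Delta^k\rangle .$$
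The result is
$$\frac1H\sum_k\|\Delta^s-\Delta^k\|^2\le4\gamma(a_s-a_{s+H}).\tag{4}$$

*Moving the window backwards.* Define
$$\rho(j)=a_j-\|w^j-w^{j+H}\|^2/H^2 .$$
The vector $(w^s-w^{s+H})/H$ is the mean update in the window. The variance of these updates is at most the left side of (4), and their squared norms are at least $a_{s+H}$. Hence $\rho(s)\le5\gamma(a_s-a_{s+H})$. By nonexpansiveness, $\|w^j-w^{j+H}\|$ is nonincreasing in $j$. Therefore
$$\rho(j)\le a_j-a_s+5\gamma(a_s-a_{s+H})\qquad(j\le s).\tag{5}$$

*Comparing two updates.* Fix $j$ and put $S_n=w^j-w^{j+n}$. Nonexpansiveness gives $\|S_n-\Delta^j\|\le\|S_{n-1}\|$ for $n\ge1$. Since $a_{j+l}\le a_j$,
$$\|S_n\|^2-\|S_{n-1}\|^2\le2\langle\Delta^j,S_n\rangle-a_j\le(2n-1)a_j-\sum_{l=0}^{n-1}\|\Delta^j-\Delta^{j+l}\|^2 .$$
Summing over $1\le n\le H$ gives
$$\sum_{l=0}^{H-1}(H-l)\|\Delta^j-\Delta^{j+l}\|^2\le H^2\rho(j).\tag{6}$$
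Take $H=3h$, and let $\bar\Delta$ be the mean of $\Delta^{i+h},\dots,\Delta^{i+2h-1}$. For $j\in\{i,i'\}$, these $h$ updates occur in (6) with weights at least $h$. Thus $\|\Delta^j-\bar\Delta\|^2\le9\rho(j)$. The triangle inequality and (5) prove (2). ∎

## Appendix C: Proof of Lemma 3

Put $\delta=\varepsilon/60$. We mark certain rounds and let $P^k$ be the update at the latest marked round not exceeding $k$.

Partition $\{0,\dots,K-1\}$ by the value of $\lfloor a_k/\delta^2\rfloor$. This gives $n=\lfloor\delta^{-2}\rfloor+1$ intervals, some possibly empty. Consider a nonempty one, $[p,q]$, containing $\ell$ rounds. Then $a_p-a_q\le\delta^2$.

Set $q_j=\max\{p,q-2^j\}$. Mark all of $[q_3,q]$. By (1), this part contributes at most $\delta\sqrt{8\gamma}$ to $V(P)$.

For each $j\ge3$ with $q_j>p$, consider the block $[q_{j+1},q_j]$ and put
$$\nu_j=a_{q_{j+1}}-a_{q_{j-1}}.$$
There are at most $\log_2\ell$ blocks, and $\sum_j\nu_j\le2\delta^2$. Let $n_j$ be the least element of $\{1,2,4,\dots\}$ that is at least $\gamma\nu_j/\delta^2$. Then $n_j\le1+2\gamma\nu_j/\delta^2$.

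*Case $n_j>2^{j-3}$.* Mark the whole block. There are at most $8n_j$ increments. By (1), their squared norms sum to at most $\gamma\nu_j$.

*Case $n_j\le2^{j-3}$.* Put $h=2^{j-3}/n_j$. Mark every $h$th round of the block, starting at $q_{j+1}$, and also mark $q_j$. Again there are at most $8n_j$ increments. For consecutive marks $i<i'$, inequality (2) with $s=i'$ gives
$$\|\Delta^i-\Delta^{i'}\|^2\le180\gamma(a_i-a_{i+4h}).$$
Here $i+4h\le q_{j-1}$, and the windows $[i,i+4h)$ overlap at most four times. The squared increments therefore sum to at most $720\gamma\nu_j$.

It remains to check the unmarked rounds in this case. The interval $[q_j,q_{j-1}]$ has length $4hn_j$. It therefore contains a window with
$$a_s-a_{s+3h}\le\nu_j/n_j\le\delta^2/\gamma.$$
Using this $s$ in (2), every round $k$ of the block satisfies $\|\Delta^k-P^k\|^2\le216\delta^2\le(\varepsilon/4)^2$.

In both cases, Cauchy–Schwarz bounds the variation in the block by
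$$C\sqrt{n_j\gamma\nu_j}\le C\big(\sqrt{\gamma\nu_j}+\gamma\nu_j/\delta\big).$$
Summing over $j$ bounds the variation in $[p,q]$ by $C\delta\big(\gamma+\sqrt{\gamma\log(1+\ell)}\big)$.

Both endpoints of every interval are marked. By (1), the steps between intervals contribute at most $\sqrt{n\gamma}$ in total. The interval sizes sum to $K$, and $\sqrt{\log(1+\ell)}$ is concave. Hence
$$V(P)\le1+\sqrt{n\gamma}+Cn\delta\Big(\gamma+\sqrt{\gamma\log(1+K/n)}\Big).$$
Since $\delta^{-2}\le n\le2\delta^{-2}$, the lemma follows. ∎

## Appendix D: Proof of Theorem 1

### 1) Upper bounds

Lemmas 1 and 3 give the bound on $B_{\rm g}$. For worker $m$, apply Lemma 1 with
$$P_m^k=P^k-\Delta^0+E_m^k-E_m^0.$$
By (1) and Cauchy–Schwarz, $\frac1M\sum_mV(P_m)\le V(P)+\sqrt K$. The bound on $B_{\rm l}$ follows because
$$\sqrt{\gamma\log(1+\varepsilon^2K)}\le\gamma+\log(1+\varepsilon^2K)\le\gamma+\varepsilon\sqrt K .$$

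### 2) Tools for the lower bounds

Say that $(z^k)$ has *$n$ innovations of size $\alpha$* if there are rounds $0=k_0<k_1<\dots<k_n$ with
$$\operatorname{dist}\big(z^{k_i},\operatorname{span}\{z^{k_j}:j<i\}\big)\ge\alpha\qquad(1\le i\le n).$$
The sequence $(z^k-z^0)$ then has the same property.

**Lemma 4.** *Suppose that $(z^k)_{k<K}$ has $n$ innovations of size $4\varepsilon$ and $d\ge2n$. Describing all sequences $(Uz^k)_{k<K}$ with $U$ orthogonal requires at least $e^{nd/6}$ strings.*

*Proof.* Draw $U$ from Haar measure and fix a decoder output $(y^k)$. Given $Uz^{k_j}$ for $j<i$, the vector $Uz^{k_i}$ is uniform on a sphere of radius at least $4\varepsilon$ in an affine space of dimension $d'\ge d/2$. The part of this sphere within $\varepsilon$ of $y^{k_i}$ has diameter at most $2\varepsilon$. After normalization, it lies in a cap $\{u:\langle u,u_0\rangle\ge7/8\}$. This cap has measure at most $e^{-d'(7/8)^2/2}\le e^{-d/6}$ [19, Lemma 2.2]. So each string succeeds with probability at most $e^{-nd/6}$. ∎

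Our classes of runs are closed under rotations and under adding unused coordinates. Thus a run whose global updates have $n$ innovations of size $4\varepsilon$ proves $B_{\rm g}\ge cn$ for large $d$. Likewise, a two-worker run with $n$ such innovations in $(\Delta_1^k-\Delta_1^0)$ proves $B_{\rm l}\ge cn$.

We construct losses with the following theorem ([15] for finite families, [16] in general).

**Interpolation theorem.** *Let $(x_i,g_i,v_i)$ be a family of points, vectors and real values in a Hilbert space. There is a convex function $\phi$ with $\beta$-Lipschitz gradient satisfying $\phi(x_i)=v_i$ and $\nabla\phi(x_i)=g_i$ for all $i$ if and only if*
$$v_j-v_i-\langle g_i,x_j-x_i\rangle-\frac{\|g_i-g_j\|^2}{2\beta}\ge0\quad\text{for all }i,j.\tag{7}$$

We call the left side the *slack from $i$ to $j$*. Slacks add under orthogonal direct sums.

A *cyclic scheme* consists of convex $\beta$-smooth functions $\phi_0,\dots,\phi_{\tau-1}$ on a Hilbert space and the iterates
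$$G^{k,t}=\nabla\phi_t(x^{k,t}),\qquad x^{k,t+1}=x^{k,t}-G^{k,t},\qquad x^{k+1,0}=x^{k,\tau}.$$
Its updates are $D^k=x^{k,0}-x^{k+1,0}$. Two heterogeneous workers can simulate such a scheme.

**Lemma 5.** *For every cyclic scheme and every $K$, there is a finite-dimensional run with $M=2$, $\eta=1$, $L=\beta$ and the same $\tau$ such that $\Delta^k=(D^k,0)$ and $\Delta_1^k-\Delta_1^0=(D^k-D^0,0)$ for $k<K$.*

*Proof.* Work in the span of the points and gradients of the first $K$ rounds. Let $\psi(z)=\frac\beta4(z-\Lambda)^2$. Its unit-step gradient iterates from $0$ are $z_t=\Lambda(1-(1-\beta/2)^t)$. Consider the triples
$$\big((x^{k,t},z_t),\ (G^{k,t},\psi'(z_t)),\ \phi_t(x^{k,t})+\psi(z_t)\big),\qquad k<K,\ t<\tau .$$
Pairs with equal $t$ satisfy (7). For $t\ne t'$, the last coordinate adds slack $\frac\beta8(z_t-z_{t'})^2$, which tends to infinity with $\Lambda$. So for large $\Lambda$ there is an interpolant $f_1$. Put $f_2(x,z)=f_1(x,-z)$. Starting from $(x^{k,0},0)$, the workers follow $(x^{k,t},\pm z_t)$, and their final average is $(x^{k+1,0},0)$. ∎

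### 3) Innovations of constant size

**Lemma 6.** *There are absolute constants $c_0,C_0,C_1>0$ with the following property. For $\gamma\ge1$ and every integer $T\ge C_0\gamma$, there are an integer $T'<T$ and a cyclic scheme with $\tau$ even, $\beta\le1$ and $1\le\beta\tau\le\gamma$ such that:*

(i) *$\|D^0\|\le C_1$, and $\tau\langle G^{k,t}-G^{0,t},D^0\rangle\le C_1$ for all $k\le T'$ and $t<\tau$;*

(ii) *$(D^k)_{k\le T'}$ has at least $c_0\big(\gamma+\sqrt{\gamma\log(1+T)}\big)$ innovations of size $c_0$.*

*Proof.* Put $J=\log(T/(6\gamma))$. By the choice of $C_0$, we may assume that $J$ exceeds any given absolute constant. Since $\log(1+T)\le C\max\{J,\gamma\}$, it suffices to find $c\gamma$ innovations when $J<\gamma$, and $c\sqrt{\gamma J}$ when $J\ge\gamma$.

**Case $J<\gamma$.** Here $\gamma\ge4$. Let $\tau$ be the largest even integer not exceeding $\gamma$, and let $\beta=1$. Let $O$ be the shift $e_k\mapsto e_{k+1}$ on $\ell^2(\mathbb Z)$. Define isometries from $\ell^2$ into $\ell^2\oplus\ell^2$ by
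$$U_tv=\begin{cases}\big(\cos(\pi t/\tau)\,v,\ \sin(\pi t/\tau)\,v\big),&0\le t\le\tau/2,\\ \big(|\cos(\pi t/\tau)|\,Ov,\ \sin(\pi t/\tau)\,v\big),&\tau/2\le t\le\tau.\end{cases}$$
Then $U_{t+1}^*U_t=\cos(\pi/\tau)I$ and $U_\tau=U_0O$.

Let $\phi_t$ be half the squared distance to the range of $U_{t+1}$, so that its gradient step is the projection onto that range. Start at $U_0e_0$ and put $\varrho=\cos^\tau(\pi/\tau)$. Then
$$D^k=\varrho^k(e_k-\varrho e_{k+1},0),\qquad\|G^{k,t}\|\le\pi/\tau .$$
This gives (i). Since $\cos x\ge e^{-x^2}$ on $[0,\pi/4]$, we have $\varrho^\tau\ge e^{-\pi^2}$. Rounds $1,\dots,T'=\tau-1$ are therefore innovations of size $e^{-\pi^2}$.

**Case $J\ge\gamma$.** We build a trajectory in continuous time and then discretize it.

*The curve.* Put $\kappa=10^{-4}$ and $\theta^2=\kappa\gamma/J\le\kappa$. Translates of a Gaussian give a smooth curve $u$ in $L^2(\mathbb R)$ with
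$$\langle u(\sigma),u(\sigma')\rangle=e^{-\theta^2(\sigma-\sigma')^2/2}.$$
For $0\le s\le T-6\gamma$, let $\sigma(s)=\log\frac T{T-s}\in[0,J]$. In the real Hilbert space $\mathbb R\oplus L^2(\mathbb R)\oplus\mathbb C$, define $y=(z,x,p)$ by $z(0)=0$, $x(0)=0$ and
$$z'=-(2-\sigma/J),\qquad x'=-u(\sigma),\qquad p=\theta\sqrt{2(T-s)/\pi}\;e^{\mathrm i\sigma/2}.$$
The component $x$ supplies the innovations. The other two make interpolation possible. Prescribe the gradients and values
$$\xi=-y'+(0,0,2\pi\mathrm i\,p),\qquad v(s)=\int_0^s\langle\xi,y'\rangle .$$
We verify (7) with smoothness constant $\gamma$. For $s_0<s_1$, this means that both
$$I^+=\int_{s_0}^{s_1}\langle\xi(s)-\xi(s_0),y'(s)\rangle\,ds,\qquad I^-=\int_{s_0}^{s_1}\langle\xi(s_1)-\xi(s),y'(s)\rangle\,ds$$
are at least $\|\xi(s_0)-\xi(s_1)\|^2/(2\gamma)$. Write
$$r=T-s_0,\quad\lambda=\sigma(s_1)-\sigma(s_0),\quad\bar\lambda=\min\{\lambda,1\},\quad W=r\bar\lambda^2/J .$$
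We use the substitution $\mu=\sigma(s)-\sigma(s_0)$, for which $ds=re^{-\mu}d\mu$.

*The component $z$.* It contributes at least $\frac rJ\int_0^\lambda\mu e^{-\mu}d\mu$ to $I^+$, and at least $\frac rJ\int_0^\lambda(\lambda-\mu)e^{-\mu}d\mu$ to $I^-$. Restricting to $\mu\le\bar\lambda$ shows that each is at least $W/(2e)\ge W/6$.

*The component $x$ and the term $2\pi\mathrm ip$.* Let $\chi(\mu)=(1-e^{-\theta^2\mu^2/2})/\theta^2$ and
$$A(\lambda)=\int_0^\lambda\chi(\mu)e^{-\mu}d\mu,\qquad Q(\lambda)=\int_0^\lambda\chi(\lambda-\mu)e^{-\mu}d\mu .$$
The component $x$ contributes $-r\theta^2A$ to $I^+$ and $r\theta^2Q$ to $I^-$. The term $2\pi\mathrm ip$ contributes
$$2\pi\operatorname{Im}\int_{s_0}^{s_1}\overline{(p-p(s_0))}\,p'\,ds=r\theta^2F(\lambda),\qquad F(\lambda)=2(1-e^{-\lambda})-4e^{-\lambda/2}\sin\tfrac\lambda2,$$
to $I^+$, and the negative of this to $I^-$. Their combined contributions are nonnegative provided that
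$$A\le F\le Q.\tag{8}$$

First let $\lambda\le4$, and put $F_0=\frac{\lambda^3}6e^{-\lambda/2}$. Since $F=4e^{-\lambda/2}(\sinh\frac\lambda2-\sin\frac\lambda2)$,
$$F/F_0=1+\sum_{n\ge1}\frac{6(\lambda/2)^{4n}}{(4n+3)!}.$$
The sum is convex, vanishes at $0$, and is below $0.02$ at $4$. Hence $F_0\le F\le F_0e^{\lambda/6}$.

Let $X$ have density $3x^2$ on $[0,1]$. From $\chi(\mu)\le\mu^2/2$ we get $A\le F_0\,\mathbb Ee^{\lambda(1/2-X)}$. This expectation is convex in $\lambda$. It equals $1$ at $0$ and $\frac3{32}(e^2-13e^{-2})<1$ at $4$. So $A\le F_0$.

The inequality $1-e^{-a}\ge ae^{-a/2}$ gives $\chi(\mu)\ge\frac{\mu^2}2e^{-\mu/9}$ for $\mu\le4$. By Jensen's inequality and $\mathbb EX=3/4$,
$$Q=e^{-\lambda}\int_0^\lambda\chi(\mu)e^\mu d\mu\ge\frac{\lambda^3}6e^{-\lambda}\,\mathbb Ee^{8\lambda X/9}\ge F_0e^{\lambda/6}.$$
This proves (8) for $\lambda\le4$.

For $\lambda\ge4$, we have $A\le1$ and $1.4\le F\le2.6$. Also $Q$ is nondecreasing, so $Q\ge\frac{32}3e^{-4/3}>2.8$. Thus (8) holds for all $\lambda$.

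*The remaining terms.* We have $p(s)=p(s_0)e^{(-1+\mathrm i)\mu/2}$ and $p'(s)=p'(s_0)e^{(1+\mathrm i)\mu/2}$. On $[s_0,s_1]$,
$$|p|^2\le\theta^2r,\qquad|p'|^2\le\frac{\theta^2}{6\gamma}=\frac\kappa{6J}.$$
Two values of $p$ there differ by at most $2\bar\lambda\max|p|$, and likewise for $p'$. Since $s_1-s_0\le r\bar\lambda$, the term $-p'$ of $\xi$ contributes at most $\kappa W$ in absolute value to either integral.

Next, $\lambda^2\le e^\lambda\bar\lambda^2\le r\bar\lambda^2/(6\gamma)$. Therefore
$$\frac{\|\xi(s_0)-\xi(s_1)\|^2}{2\gamma}\le\frac1{2\gamma}\Big(\frac{\lambda^2}{J^2}+\theta^2\lambda^2+\frac{8\kappa\bar\lambda^2}{6J}+32\pi^2\theta^2r\bar\lambda^2\Big)\le\Big(\frac1{12}+160\kappa\Big)W .$$
Because $\frac1{12}+161\kappa<\frac16$, condition (7) holds. So there is a convex $\gamma$-smooth $\phi$ with $\nabla\phi(y(s))=\xi(s)$.

*Discretization.* Let $\Omega_s$ multiply the last component by $e^{2\pi\mathrm is}$ and fix the others. The curve $Y(s)=\Omega_s^{-1}y(s)$ solves
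$$Y'=-\nabla(\phi\circ\Omega_s)(Y)$$
and equals $y$ at integer times. Euler's method with step $1/\tau$ for this equation is the cyclic scheme
$$\phi_t=\tau^{-1}\phi\circ\Omega_{t/\tau},\qquad\beta=\gamma/\tau .$$
The vector field is $\gamma$-Lipschitz in $Y$ and the solution is smooth, so Euler's method converges uniformly. Put $T'=\lfloor T-6\gamma\rfloor-1$. As $\tau\to\infty$, uniformly over $k\le T'$ and $t<\tau$,
$$D^k\to y(k)-y(k+1),\qquad\tau G^{k,t}-\Omega_{t/\tau}^{-1}\xi(k+t/\tau)\to0 .$$
The first two components of $\xi$ and of $y(0)-y(1)$ are bounded by absolute constants. Their last components are $O(\sqrt T)$ and $O(1/\sqrt T)$, respectively. This proves (i) for all large even $\tau$.

For $0\le i\le n=\lfloor\theta(J-1)/3\rfloor$, let $k_i$ be the first integer with $\sigma(k_i)\ge3i/\theta$. Since $\sigma'\le1/6$, we have $k_i\le T'$, and $\sigma\in[3i/\theta,3i/\theta+1/3]$ on $[k_i,k_i+1]$. The Gram matrix of the vectors $\int_{k_i}^{k_i+1}u(\sigma(s))\,ds$ has diagonal entries at least $0.99$ and off-diagonal entries in $[0,e^{-4|i-j|}]$. Its least eigenvalue exceeds $0.9$. These vectors are the limits of the second components of $D^{k_i}$. For large $\tau$, we therefore obtain $n\ge c\sqrt{\gamma J}$ innovations of size $1/2$. ∎

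### 4) Delaying and combining schemes

**Lemma 7.** *Take a scheme from Lemma 6 on a space $\mathcal H$, and an integer $j_0\ge0$. There is a scheme on $\mathcal H\oplus\mathbb R$, with the same $\tau$ and $\beta$, whose first update has norm at most an absolute constant $C_2$. The $\mathcal H$-component of its update is $D^0$ in rounds $0,\dots,j_0$, and is $D^k$ in round $j_0+k$ for $k\le T'$.*

*Proof.* Number the rounds from $-j_0$. For $1\le j\le j_0$, prescribe the point $x^{-j,t}=x^{0,t}+jD^0$, the gradient $G^{0,t}$, and the value $\phi_t(x^{0,t})+j\langle G^{0,t},D^0\rangle$. These data obey the recursion of a cyclic scheme.

Fix $t$. Slacks between nonpositive rounds vanish. For $k\ge1$, the slack from $-j$ to $k$ equals that from $0$ to $k$. The slack from $k$ to $-j$ equals that from $k$ to $0$ plus $j\langle G^{0,t}-G^{k,t},D^0\rangle$. So only slacks of this last kind can be negative, and they are at least $-jC_1/\tau$.

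Add a coordinate performing unit-step gradient descent on the convex $\beta$-smooth function $\psi$ with
$$\psi'(z)=b/\tau+\beta\min\{z,0\},\qquad b=\sqrt{6C_1}.$$
Start it so that it reaches $0$ at step $\tau/2$ of round $0$. Throughout round $-j$, its position $\tilde z$ is at least $bj/2$. In rounds $k\ge1$, its position $z$ is negative and
$$\psi'(z)\le(1-\beta)^{\tau/2}b/\tau\le e^{-1/2}b/\tau.$$
Direct calculation gives the slack from $z$ to $\tilde z$ as
$$\big(b/\tau-\psi'(z)\big)\tilde z\ge\frac{b^2j}{6\tau}=\frac{jC_1}\tau .$$
All other slacks of $\psi$ are nonnegative. The combined data therefore satisfy (7) for each $t$, and interpolation gives the scheme. Its first update has norm at most $C_1+b$. ∎

Let $N_0=\lfloor c_1/\varepsilon^2\rfloor$ and $T=\lfloor K/N_0\rfloor$, where $c_1$ is a small absolute constant and $\varepsilon_0^2\le c_1$. Then $T\ge\max\{1,C_0\}\,\varepsilon^2K\ge C_0\gamma$.

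Take $N_0$ copies of the scheme from Lemma 6, and delay copy $i$ by $iT$ rounds for $0\le i<N_0$. Scale each by $\alpha=4\varepsilon/c_0$, replacing $\phi_t$ by $\alpha^2\phi_t(\cdot/\alpha)$. This preserves $\beta$ and multiplies the iterates by $\alpha$. The orthogonal direct sum has first update of norm at most $\alpha C_2\sqrt{N_0}\le1$.

At all innovation rounds of earlier copies, the $\mathcal H$-component of the update of copy $i$ is still $\alpha D^0$. Projecting onto that component shows that each innovation of copy $i$ is an innovation of the direct sum. Within $K$ rounds, we obtain at least
$$c\,\varepsilon^{-2}\Big(\gamma+\sqrt{\gamma\log(1+\varepsilon^2K)}\Big)$$
innovations of size $4\varepsilon$. Lemmas 4 and 5 prove the lower bound on $B_{\rm g}$, and also $B_{\rm l}\ge c\gamma/\varepsilon^2$.

### 5) The term $\sqrt K/\varepsilon$

Take $M=2$ and $\tau=\eta=L=1$. We may assume $K\ge4$. Put $g_k=1-k/(2K)$, $z_0=0$ and $z_{k+1}=z_k-g_k$. Let $\psi'$ interpolate the pairs $(z_k,g_k)_{k<K}$ linearly. Then $\psi''\ge1/(2K)$ between the nodes, and $|z_k-z_l|\ge|k-l|/2$. Hence
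$$\psi(z_l)-\psi(z_k)-g_k(z_l-z_k)\ge\frac{(k-l)^2}{16K}.$$
Let $h_k$ be any vectors with $h_0=0$ and $\|h_{k+1}-h_k\|\le1/(4\sqrt K)$. Then
$$\tfrac12\big(|g_k-g_l|^2+\|h_k-h_l\|^2\big)\le\frac{(k-l)^2}{8K^2}+\frac{(k-l)^2}{32K}\le\frac{(k-l)^2}{16K}.$$
For either sign, the triples $\big((z_k,0),(g_k,\pm h_k),\psi(z_k)\big)$ satisfy (7). The two interpolants give a run with $\Delta^k=(g_k,0)$ and $\Delta_1^k-\Delta_1^0=(g_k-1,h_k)$.

Let $h_k$ travel a distance $4\varepsilon$ along each of a succession of orthogonal directions. Each segment takes $\lceil16\varepsilon\sqrt K\rceil\le17\varepsilon\sqrt K$ rounds. This gives at least $c\sqrt K/\varepsilon$ innovations of size $4\varepsilon$. Together with part 4, it proves the lower bound on $B_{\rm l}$. Since $\sqrt K/\varepsilon\ge\varepsilon^{-2}$, this construction alone suffices when $\gamma=1$.

### 6) The global bound with $\tau=1$

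Take $M=\tau=\eta=L=1$. Given vectors $g_k$, put $x_{k+1}=x_k-g_k$ and $v_k=\frac12\|g_k\|^2-\sum_{l\le k}\|g_l\|^2$. The slack from $i$ to $j$ is
$$\sum_{l=i+1}^{j}\langle g_i-g_l,g_l\rangle\quad(i<j),\qquad\sum_{l=j+1}^{i}\langle g_l-g_i,g_l\rangle\quad(j<i).$$
The second sum is nonnegative whenever $\|g_k\|$ is nonincreasing.

Let $J=\lfloor\log_2T\rfloor$ and $\theta=\pi/(2\lceil2\sqrt J\rceil)$. Let $u_0,\dots,u_J$ move in steps of angle $\theta$ along the quarter circles $e_1\to e_2\to\cdots$. In stage $s$, use the gradient $(2-s/J,u_s)$. Stage $s\ge1$ lasts $2^{J-s}$ rounds, and stage $0$ has any positive length.

If round $i$ is in stage $s$, each round of stage $s+n$ contributes at least $n/J-n^2\theta^2/2$ to the first sum. As $n$ grows, these bounds change sign once, from nonnegative to negative. Their weighted total over all $n\ge1$ is
$$2^{J-s}\sum_{n\ge1}2^{-n}\Big(\frac nJ-\frac{n^2\theta^2}2\Big)=2^{J-s}\Big(\frac2J-3\theta^2\Big)\ge0 .$$
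So every partial sum is nonnegative, and (7) holds.

The resulting run has first update of norm $\sqrt5$. After stage $0$, it has $\lfloor J/\lceil2\sqrt J\rceil\rfloor\ge c\sqrt{\log T}$ innovations of size $1$ in fewer than $T$ rounds. Lengthening stage $0$ delays it arbitrarily. The direct sum of part 4 and Lemma 4 now give $B_{\rm g}\ge c\,\varepsilon^{-2}\sqrt{\log(1+\varepsilon^2K)}$. ∎
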